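# Computing the Maximum in Constant Depth via Telescoping ReLU Networks – Guarantees for Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum of $n$ numbers is the standard test case for the depth of ReLU networks. Constant depth has been achieved either exactly, but without a polynomial bound on the size [Brunck, Hertrich, Ruess, Stade and Yehudayoff, 2026], or at polynomial size, but only on average over the input [Safran, Reichman and Valiant, SODA 2024]. We obtain constant depth and polynomial size with guarantees at every input.

We give an explicit infinite sequence of networks with two hidden layers, integer weights and at most $n^3$ neurons such that, for every $x\in\mathbb R^n$, all but at most $n-2$ of them output exactly $\max(x)$. A random member is therefore exact on any given input with high probability. Two hidden layers are necessary, and for integer weights each random bit saves one layer, up to an additive constant. At a larger constant depth, $O(n)$ neurons suffice, also for the median, while deterministic networks for the maximum need superlinear size [Safran, 2026]. Without randomness, three hidden layers and $n^2+4n$ neurons approximate the maximum uniformly on the cube to any accuracy.

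## 1 Introduction

Every continuous piecewise linear (CPWL) function is a signed sum of maxima of affine functions. Questions about the depth of ReLU networks have therefore centered on $\max(x)=\max\{x_1,\dots,x_n\}$. A binary tournament computes it with $\lceil\log_2 n\rceil$ hidden layers (Arora et al., 2018). Hertrich et al. (2021) conjectured that this is optimal, and Haase et al. (2023) proved it for integer weights. For rational weights, Brunck et al. (2026) recently showed that two hidden layers always suffice. To our knowledge, no exact representation of constant depth is known to have polynomial size.

Small shallow networks do exist for *typical* inputs. Safran et al. (2024) approximate the maximum in mean square with two hidden layers and $O(n^2)$ neurons. Dutta et al. (2026) reach constant depth and linear width under the uniform distribution, even for the median. These guarantees rely on near-ties being rare under the input distribution. This leaves the following question.

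> *Can ReLU networks of constant depth and polynomial size compute the maximum with a guarantee that holds at every input?*

There are three natural guarantees: exactness, exactness with high probability over the weights, and arbitrarily small uniform error at a fixed size. We prove that the answer is yes for the second and the third. For the second we determine the optimal depth, the optimal size at constant depth and, for integer weights, the optimal amount of randomness. Our networks for the maximum have integer weights, for which the first guarantee is impossible. We do not resolve the first guarantee for real weights. Table 1 compares our bounds with earlier ones.

### 1.1 Related Work

**Exact representations.** Before the result of Brunck et al. (2026), Bakaev et al. (2025) lowered the depth to about $\log_3 n$, and Rueß et al. (2026) found two-layer representations for small $n$. Averkov et al. (2025) extended the logarithmic lower bound to $N$-ary fractions, for every fixed $N$. Safran (2026) showed that any fixed number $D\ge2$ of hidden layers requires width $\Omega(n^{1+1/(2^{D-1}-1)})$, even with real weights.

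**Approximations.** The penalty $\sum_l\sigma(x_l-x_i)$, which vanishes exactly at the maximizers, is taken from Safran et al. (2024). Our linear-size network follows the staged elimination of Dutta et al. (2026), which is related to selection by sampling (Floyd and Rivest, 1975; Reischuk, 1985). In the uniform norm, Matoba et al. (2022) showed that, within a class of estimators built from maxima of subsets, exponentially small error needs exponential complexity. Lu et al. (2021) make approximations uniform by taking middle values of shifted copies, at a depth that grows with the dimension.

**Randomness, scales and cancellation.** Jukna (2020) showed that a majority vote removes randomness from circuits over the reals with polynomial overhead in size. Our results show that depth behaves differently. Splitting a real vector by orders of magnitude appears in Frank and Tardos (1987). Pairs of identical neurons with opposite output signs are used in convergence proofs by Daniely (2020) and Munteanu et al. (2022). The latter exploit that the cancellation holds at any scale, and combine a large scale with anti-concentration to keep all inputs away from the kinks. We use both devices in Lemmas A.2 and D.1.

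**Roadmap.** Section 2 defines the model and the main construction. Section 3 states the results, Section 4 explains the ideas, and Section 5 discusses what remains open. Appendix A collects tools, and Appendices B–E contain the proofs.

## 2 Problem Formulation and Network Construction

Let $\sigma(t)=\max\{t,0\}$. A network with $D$ hidden layers is a map $A_D\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma$ acts coordinatewise. Its *size* is the number of hidden neurons. It is an *integer network* if all weights and biases are integers.

There are no skip connections, but a value can be carried through a layer by two neurons, since $t=\sigma(t)-\sigma(-t)$. Arithmetic is exact. We write $x_{(1)}\ge\dots\ge x_{(n)}$ for the sorted input, and
$$g_i=\max(x)-x_i,\qquad P_i=\sum_{l=1}^n\sigma(x_l-x_i).$$
Note that $g_i\le P_i$, and that $P_i=0$ if and only if $g_i=0$.

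**Definition 2.1 (Record network).** For integers $n,K\ge2$, let
$$N_K(x)=x_1+\sum_{i<j}h_{ij},\qquad h_{ij}=\sigma(x_j-x_i-\Pi_{ij}),$$
where
$$\begin{aligned}\Pi_{ij}={}&\sum_{l<j,\ l\ne i}\sigma\big((K+2)K^i(x_j-x_i)-K^{l+1}(x_j-x_l)\big)\\&+\sum_{l>j}\sigma\big(K^{j+1}(x_l-x_j)-(K-1)K^i(x_j-x_i)\big).\end{aligned}$$

### 2.1 Error Notions

A *randomized network* is a distribution over networks that does not depend on the input. Bounds on depth, size and weights refer to every network in its support. It *computes $f$ with error $\delta$* if
$$\Pr_N[N(x)=f(x)]\ge1-\delta\qquad\text{for every real input }x.$$
The input may have ties, and its gaps may be arbitrarily small. A randomized network *uses $R$ random bits* if it is uniform on a list of $2^R$ networks.

A deterministic network has *uniform error $\epsilon$* on a set $X$ if $|N(x)-f(x)|\le\epsilon$ for all $x\in X$.

## 3 Our Results

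| References | Hidden layers | Size | Guarantee |
|---|---|---|---|
| Arora et al. (2018) | $\lceil\log_2n\rceil$ | $O(n)$ | exact |
| Brunck et al. (2026) | $2$ | no polynomial bound known | exact |
| Safran et al. (2024) | $2$ | $O(n^2)$ | average case |
| Dutta et al. (2026) | $O(1)$ | $O(n)$ | average case |
| Our work | $2$ | $n^3$ | exact at each input w.p. $1-\delta$ |
| Our work | $3$ | $O(n^2)$ | exact at each input w.p. $1-\delta$ |
| Our work | $O(1)$ | $O(n)$ | exact at each input w.p. $1-n^{-c}$ |
| Discretizing the range (folklore) | $2$ | $O(n/\epsilon)$ | uniform error $\epsilon$ |
| Our work | $3$ | $n^2+4n$ | uniform error $\epsilon$ |

*Table 1: Networks for the maximum. Uniform errors are on $[0,1]^n$, and $c$ is any constant. Our sizes do not depend on $\delta$ or $\epsilon$.*

Our main result concerns the networks of Definition 2.1.

**Theorem 3.1 (informal version of Theorem B.1).** *For every $\delta\in(0,1)$, a randomized integer network with two hidden layers and at most $n^3$ neurons computes the maximum with error $\delta$. Its weights have $O(n\log(n/\delta))$ bits, and it never overestimates.*

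By averaging, every input distribution admits a single $K=O(n/\delta)$ for which $N_K$ is exact with probability at least $1-\delta$. This bound on the weights needs no assumption on the distribution.

Next, we show that both the depth and the amount of randomness are optimal.

**Theorem 3.2 (informal version of Lemmas C.1 and C.2).** *For $n\ge3$, no randomized network with one hidden layer has error below $1/6$. For integer networks with error below $1/2$ that use $R$ random bits, where $2\le R\le\lceil\log_2n\rceil+1$, the least number of hidden layers lies between $\lceil\log_2n\rceil-R$ and $\lceil\log_2n\rceil-R+3$.*

More layers allow fewer neurons and smaller weights.

**Theorem 3.3 (informal version of Lemma D.1 and Theorem D.4).** *With integer weights of magnitude $\mathrm{poly}(n)$ and error $n^{-c}$, randomized networks compute the maximum with three hidden layers and size $O(n^2)$. They compute any order statistic $x_{(k)}$ with constant depth and size $O(n)$.*

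Linear size is necessary by Lemma C.3. Together with the lower bound of Safran (2026), Theorem 3.3 separates randomized from deterministic networks of constant depth, even when the latter have real weights.

We then turn to deterministic networks.

**Theorem 3.4 (informal version of Theorem E.1).** *For every $\epsilon\in(0,1)$, a network with three hidden layers, $n^2+4n$ neurons and integer weights of magnitude at most $\lceil1/\epsilon\rceil$ approximates the maximum on $[0,1]^n$ with uniform error $\epsilon$.*

Both guarantees extend beyond the maximum.

**Corollary 3.5 (informal version of Corollary E.2).** *A CPWL function with $p$ polyhedral pieces, described by $m$ inequalities in total, has randomized exact networks with three hidden layers and size $O(p^3+m)$. On bounded sets it has arbitrarily accurate uniform approximations with three hidden layers and size $O(p+m)$.*

## 4 Technical Overview

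### 4.1 Two Hidden Layers, Upper Bound

For positive inputs, a natural attempt is $\sum_i\sigma(x_i-\beta P_i)$ with a large $\beta$. It fails when $P_i$ is too small to switch off the much larger value $x_i$. Choosing $\beta$ at random does not help, because the input can have a gap smaller than almost all values of $1/\beta$.

We therefore let each comparison switch only a value of its own order of magnitude. Start at $x_1$, walk to a maximizer, and add up the increments. Give index $l$ the key $Q_l=K^lg_l$, and visit the indices at which the key reaches a new minimum.

Whether the walk moves from $i$ to $j$ is decided by comparing other keys with the single key $Q_i$. The increment $x_j-x_i$ is at most $Q_i$. So if these comparisons have a small *relative* margin, a penalty can switch the increment on or off exactly. Two keys that are both far below $Q_i$ need not be compared with each other.

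The keys contain the unknown $\max(x)$. However, if the walk moves from $i$ to $j$, then replacing $\max(x)$ by $x_j$ changes each earlier key by less than $Q_i/K$. All comparisons then become linear, and they fit into the first layer.

Finally, the ratio between $Q_l$ and the smallest earlier key grows at least proportionally to $K$. It is close to $1$ for at most one of our choices of $K$. Each index can thus spoil at most one network.

### 4.2 Lower Bounds

In a network with one hidden layer, a kink has the same strength along its whole hyperplane. This fails for the maximum, and six random points detect the failure.

For the trade-off, the median of $2^R$ networks can be computed exactly with $R$ more integer layers. The deterministic lower bound then applies to the combined network.

### 4.3 Linear Size

We maintain an interval that contains $x_{(k)}$ and has few inputs in its interior. A continuous network cannot tell an input at an endpoint from one slightly inside. We therefore fold the interval at a random point and store each input's distance to the endpoint on its side.

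The resulting vectors are exactly sparse, so hashing a sample of them loses nothing. All counts are stored as multiples of the interval's length, which makes each round independent of the scale.

### 4.4 Uniform Approximation

Give each index a weight that is positive only if it is nearly maximal, and lay these weights out as consecutive intervals. Index $i$ contributes the part of its interval that lies below $x_i$. This is a difference of two neurons, which cancel when the weight is zero. Tied inputs share the value instead of each contributing all of it.

## 5 Discussion

Near-ties do not prevent small shallow networks from computing the maximum. For integer weights, the logarithmic depth of exact representations is the price of removing $\log_2 n+O(1)$ random bits, or an arbitrarily small uniform error.

It remains open whether one deterministic network with real weights, constant depth and polynomial size can be exact everywhere. Our results constrain any proof of impossibility. It must fail for randomized networks and, from three hidden layers on, it must fail for uniform limits.

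We also do not know whether two hidden layers of polynomial size suffice in Theorem 3.4. One does not, because such networks of a fixed size form a uniformly closed set (Petersen et al., 2021), and this set excludes the maximum of three numbers.

# Appendix

## A Tools

Given keys $Q_1,\dots,Q_n\ge0$, call $j$ a *record* if $Q_j<Q_l$ for all $l<j$. Call a pair $i<j$ a *step* if $i$ and $j$ are consecutive records. The following two implications are immediate:

- If $Q_j<Q_i$, and $Q_i<Q_l$ for all $l<j$ with $l\ne i$, then $(i,j)$ is a step.
- If $(i,j)$ is a step, then $Q_j<Q_i\le Q_l$ for all $l<j$.

**Lemma A.1.** *If $Q_l=0$ holds exactly when $g_l=0$, then $\max(x)=x_1+\sum_{\text{steps }(i,j)}(x_j-x_i)$.*

*Proof.* The first record is $1$, and the last record is the first maximizer. The sum telescopes. ∎

**Lemma A.2 (Gluing).** *Let $w_1,\dots,w_p\ge0$, let $S_i=\sum_{l\le i}w_l$, and let $y\in[0,S_p]$. If $|y_i-y|\le\epsilon$ whenever $w_i>0$, then*
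$$F=\sum_{i=1}^p\big(\sigma(y_i-S_{i-1})-\sigma(y_i-S_i)\big)$$
*satisfies $|F-y|\le\epsilon$. If in addition all $y_i\le y$, then $0\le F\le y$.*

*Proof.* Term $i$ is nonnegative and nondecreasing in $y_i$, and it vanishes if $w_i=0$. If all $y_i$ are replaced by one value $z$, the sum telescopes to $\sigma(z)-\sigma(z-S_p)$. This is the projection of $z$ onto $[0,S_p]$. Compare $F$ with the sums for $z=y-\epsilon$, $z=y+\epsilon$ and $z=y$. ∎

**Lemma A.3 (cf. Ogryczak and Tamir, 2003).** *For $k\in[n]$, we have $x_{(1)}+\dots+x_{(k)}=\min_i(kx_i+P_i)$.*

*Proof.* For every $t$, we have $\sum_{l\le k}x_{(l)}\le kt+\sum_l\sigma(x_l-t)$, with equality at $t=x_{(k)}$. ∎

**Theorem A.4 (Haase et al., 2023).** *An integer network that computes the maximum on all of $\mathbb R^n$ has at least $\lceil\log_2n\rceil$ hidden layers.*

Biases do not matter here, since $\lim_{t\to\infty}N(tx)/t$ is the same network with its biases removed.

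**Lemma A.5 (Hoffman, 1952).** *For every nonempty polyhedron $C=\{x:a_r^\top x\le b_r,\ r\in[m]\}$, there is a constant $c$ such that $\operatorname{dist}(x,C)\le c\sum_r\sigma(a_r^\top x-b_r)$ for all $x$.*

## B Upper bound for two hidden layers

**Theorem B.1 (Formal version of Theorem 3.1).** *$N_K$ is an integer network with two hidden layers, size at most $n^3$, and weights of magnitude at most $2K^n$. For every $x\in\mathbb R^n$:*

1. *$N_K(x)\le\max(x)$ for all $K\ge2$.*
2. *$N_K(x)=\max(x)$ for all but at most $n-2$ values $K\in\{6,12,18,\dots\}$.*

*In particular, drawing $K$ uniformly from $\{6,12,\dots,6\lceil n/\delta\rceil\}$ gives error $\delta$.*

We need three lemmas. Fix $x$, and use the keys $Q_l=K^lg_l$. When $j$ is fixed, write $q_l=K^l(x_j-x_l)$ for $l<j$. Since $q_l=Q_l-K^lg_j$, we have
$$Q_l-Q_j/K\le q_l\le Q_l.\tag{1}$$
In this notation,
$$\Pi_{ij}=\sum_{l<j,\ l\ne i}\sigma\big((K+2)q_i-Kq_l\big)+\sum_{l>j}\sigma\big(K^{j+1}(x_l-x_j)-(K-1)q_i\big).\tag{2}$$

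The first lemma shows that only steps contribute.

**Lemma B.2.** *If $h_{ij}>0$, then $(i,j)$ is a step.*

*Proof.* We have $0\le\Pi_{ij}<x_j-x_i$. Hence $q_i\ge x_j-x_i>0$, and every summand of (2) is smaller than $q_i$. For $l<j$ with $l\ne i$, this gives
$$q_l>(1+1/K)q_i>0.$$
Thus $x_l<x_j$ for all $l<j$, and every maximizer has index at least $j$.

If $j$ is a maximizer, then $Q_j=0<q_i$. Otherwise, take a maximizer $l>j$. Its summand gives $KQ_j-(K-1)q_i<q_i$, so again $Q_j<q_i$. By (1),
$$Q_j<q_i\le Q_i\le q_i+Q_j/K<(1+1/K)q_i.$$
For $l<j$ with $l\ne i$, the right-hand side is below $q_l\le Q_l$. So $(i,j)$ is a step. ∎

Let $l^*$ be the first maximizer. For $2\le l\le l^*$, define
$$\rho_l(K)=\frac{Q_l}{\min_{i<l}Q_i}=\max_{i<l}K^{l-i}\frac{g_l}{g_i}.$$
The denominators are positive, and $l$ is a record if and only if $\rho_l(K)<1$. We say that $l$ *spoils* $K$ if
$$\frac K{K+3}<\rho_l(K)<\frac{K+3}K.$$

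The second lemma shows that otherwise every step contributes in full.

**Lemma B.3.** *If $K\ge3$ and no index spoils $K$, then $\Pi_{ij}=0$ for every step $(i,j)$.*

*Proof.* Note that $j\le l^*$. We first show that
$$KQ_l\ge(K+3)Q_i\qquad\text{for all }l<j,\ l\ne i.$$
If $l<i$, this holds because $i$ is a record, so $\rho_i(K)\le K/(K+3)$. If $i<l<j$, it holds because $l$ is not a record, so $Q_l/Q_i=\rho_l(K)\ge(K+3)/K$.

Using (1) and $Q_j<Q_i$, we obtain
$$Kq_l\ge KQ_l-Q_j\ge(K+2)Q_i\ge(K+2)q_i.$$
So the first sum in (2) vanishes.

Since $j$ is a record and $K\ge3$, we have $Q_j/Q_i\le K/(K+3)\le(K-1)/(K+1)$. By (1), for every $l>j$,
$$(K-1)q_i\ge(K-1)Q_i-Q_j\ge KQ_j\ge K^{j+1}(x_l-x_j).$$
So the second sum vanishes too. ∎

**Lemma B.4.** *Each index spoils at most one $K\in\{6,12,\dots\}$.*

*Proof.* The function $\rho_l(K)/K=\max_{i<l}K^{l-i-1}g_l/g_i$ is nondecreasing in $K$. If $l$ spoils both $K$ and $K'>K$, then
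$$\frac1{K+3}<\frac{\rho_l(K)}K\le\frac{\rho_l(K')}{K'}<\frac{K'+3}{K'^2}<\frac1{K'-3}.$$
This gives $K'<K+6$, a contradiction. ∎

*Proof of Theorem B.1.* The first layer holds the $\binom n2(n-2)$ summands of the penalties and $2n$ neurons that carry $x$. The second holds the $\binom n2$ neurons $h_{ij}$ and two neurons that carry $x_1$. The total is at most $n^3$. The weight bound can be read off Definition 2.1.

For a step $(i,j)$, we have $Q_j<Q_i$ and $j>i$. Hence $x_j>x_i$ and $0\le h_{ij}\le x_j-x_i$. Lemmas B.2 and A.1 now give the first claim.

If no index spoils $K$, then Lemma B.3 gives $h_{ij}=x_j-x_i$ for all steps, so $N_K(x)=\max(x)$. Since $\rho_{l^*}=0$, only the indices $2\le l<l^*$ can spoil any value. There are at most $n-2$ of them, and Lemma B.4 gives the second claim. ∎

## C Lower bounds

The first lemma is a randomized version of the kink argument of Mukherjee and Basu (2017).

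**Lemma C.1.** *Let $n\ge3$. If a randomized network with one hidden layer, real weights and any finite size computes the maximum with error $\delta$, then $\delta\ge1/6$.*

*Proof.* Set $x_3=\dots=x_n=0$, so that the target is $f=\max\{x_1,x_2,0\}$. Let $e=(1,-1)$ and
$$\partial_hN(p)=N(p+he)+N(p-he)-2N(p).$$
Draw $\tau$ uniformly from $[1,2]$, independently of $N$, and let $p_\pm=\pm(\tau,\tau)$.

Almost surely, the affine form of each neuron either vanishes on the whole diagonal or is nonzero at both $p_+$ and $p_-$. A neuron of the first kind contributes equally to $\partial_hN(p_+)$ and $\partial_hN(p_-)$. A neuron of the second kind contributes zero to both once $h$ is small. Hence
$$\Pr[\partial_hN(p_+)=\partial_hN(p_-)]\to1\qquad\text{as }h\to0.$$

For $0<h<1$, however, $\partial_hf(p_+)=2h$ and $\partial_hf(p_-)=0$. So with probability tending to $1$, the network errs at one of the six points involved. A union bound gives $6\delta\ge1$. ∎

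**Lemma C.2.** *If a randomized integer network with $D$ hidden layers and $R$ random bits computes the maximum with error below $1/2$, then $D\ge\lceil\log_2n\rceil-R$. For $2\le R\le\lceil\log_2n\rceil+1$, such a network exists with $D=\lceil\log_2n\rceil-R+3$.*

*Proof.* Run all $J=2^R$ networks in parallel, and let $y_1,\dots,y_J$ be their outputs. More than half of these equal $\max(x)$. With $k=\lceil J/2\rceil$, it follows that
$$\max(x)=y_{(k)}=\min_{|S|=J-k+1}\ \max_{j\in S}y_j.$$
The identity $\min_ra_r=\sum_{T\ne\emptyset}(-1)^{|T|+1}\max_{r\in T}a_r$ turns the right-hand side into an integer combination of maxima of subsets of the $y_j$. Each of these takes $R$ integer layers, since $\max\{a,b\}=b+\sigma(a-b)$. Theorem A.4 gives $D+R\ge\lceil\log_2n\rceil$.

For the upper bound, $\lceil\log_2n\rceil-R+1$ tournament layers leave at most $2^{R-1}$ values. Apply $N_K$ to them, with $K$ uniform in $\{6,12,\dots,6\cdot2^R\}$. By Theorem B.1, fewer than half of the choices fail. ∎

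**Lemma C.3.** *A randomized network that computes $x_{(k)}$ with error $1/3$ and has a hidden layer has size at least $2n/3$.*

*Proof.* By averaging, some fixed network agrees with $x_{(k)}$ on a subset of $[0,1]^n$ of measure at least $2/3$. Each region $\{x_{(k)}=x_i\}$ has measure $1/n$. So for at least $2n/3$ indices $i$, the network equals $x_i$ on a set of positive measure, and its gradient somewhere is the $i$-th unit vector. Every gradient lies in the row space of the first weight matrix. ∎

## D Polynomial weights and linear size

### D.1 Three hidden layers

**Lemma D.1.** *For every $\delta\in(0,1)$, a randomized integer network with three hidden layers, size $O(n^2)$ and weights of magnitude $\mathrm{poly}(n/\delta)$ computes the maximum with error $\delta$.*

*Proof.* Let $\Lambda=\lceil n^2/\delta\rceil$. Draw $\lambda_1,\dots,\lambda_n$ independently and uniformly from $[\Lambda]$, and use the keys $Q_i=\lambda_iP_i$. The network outputs
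$$x_1+\sum_{i<j}\big(\sigma(x_j-x_i-\Gamma_{ij})-\sigma(x_i-x_j-\Gamma_{ij})\big),$$
where
$$\Gamma_{ij}=\Lambda\,\sigma(Q_j-Q_i)+\Lambda\sum_{l<j,\ l\ne i}\sigma(Q_i-Q_l).$$
Apart from carried inputs, its three layers hold the values $\sigma(x_l-x_i)$, the values $\sigma(Q_i-Q_l)$, and the displayed pairs.

We claim that with probability at least $1-\delta$,
$$|Q_i-Q_l|\ge\max\{P_i,P_l\}\qquad\text{for all }i\ne l.\tag{3}$$
Suppose that $P_i\ge P_l$. If $P_i=0$, there is nothing to prove. Otherwise, given $\lambda_l$, at most two values of $\lambda_i$ violate (3). A union bound over the pairs proves the claim.

Assume (3). If $(i,j)$ is a step, then $\Gamma_{ij}=0$, and its term equals $x_j-x_i$. If it is not a step, there are two cases.

- If $Q_j\ge Q_i$, then $\Gamma_{ij}\ge\max\{P_i,P_j\}$ by (3).
- If $Q_j<Q_i$, then some $l<j$ with $l\ne i$ has $Q_l\le Q_i$. By (3), $\Gamma_{ij}\ge\Lambda P_i\ge Q_i\ge\max\{P_i,P_j\}$.

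In both cases $\Gamma_{ij}\ge|g_i-g_j|=|x_j-x_i|$, so the term vanishes. Lemma A.1 completes the proof. ∎

**Corollary D.2.** *A randomized integer network with four hidden layers, size $O(n^3)$ and weights of magnitude $\mathrm{poly}(n/\delta)$ sorts $n$ real numbers with error $\delta$.*

*Proof.* One layer computes all the values $kx_i+P_i$. For each $k$, apply Lemma D.1 with error $\delta/n$ to their negatives. By Lemma A.3, this gives the sums of the $k$ largest inputs. Their consecutive differences are the order statistics. ∎

### D.2 Shrinking a bracket

Fix $k$, let $n$ be large, and set
$$\mu=\lceil n^{1/8}\rceil,\qquad t=\lceil\mu^{3/4}\rceil,\qquad B=\lceil n^{1/3}\rceil.$$
Then $2\le t\le\mu$. Call $(a,b)$ an *$s$-bracket* if $a\le x_{(k)}\le b$ and at most $s$ inputs lie strictly between $a$ and $b$.

**Lemma D.3.** *Let $s\in[n]$ and $q=\lceil s/\mu\rceil$. There is a randomized integer network of constant depth, size $O(n)$ and weights of magnitude $\mathrm{poly}(n)$ with the following property. Given any $x$ and any $s$-bracket, with probability $1-O(n^{-1/16})$ it outputs a $6tq$-bracket and, if $q=1$, also $x_{(k)}$.*

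*Proof.* Let $\Delta=b-a$. If $\Delta=0$, all signals below vanish, and the output $a$ is correct. So assume that $\Delta>0$.

**Step 1: Folding.** Let $L=n^2$, and draw $\theta$ uniformly from $\{0,\dots,L-1\}$. Compute
$$y_i=\sigma(x_i-a)-\sigma(x_i-b),\qquad e_i=\sigma(Ly_i-\theta\Delta)-\sigma(Ly_i-(\theta+1)\Delta).$$
With probability at least $1-1/n$, no value $Ly_i/\Delta$ lies in $(\theta,\theta+1)$. Fix such a $\theta$. Then every $e_i$ is $0$ or $\Delta$, and we call $i$ *low* or *high* accordingly. Let $H$ be the number of high indices, so that $\sum_ie_i=H\Delta$.

Compute $u_i=\sigma(y_i-e_i)$ and $v_i=\sigma(e_i-y_i)$. The pair $(u_i,v_i)$ equals $(y_i,0)$ for low $i$ and $(0,\Delta-y_i)$ for high $i$. It is nonzero only if $a<x_i<b$.

**Step 2: Sampling and sorting.** Keep each index independently with probability $1/q$, and assign it to one of $B$ buckets uniformly at random. Let $U,V\in\mathbb R^B$ be the bucket sums of the kept $u_i$ and $v_i$.

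Two kept indices with nonzero pairs share a bucket with probability at most $s^2/(q^2B)=O(n^{-1/12})$. Sort $U$ and $V$ by Corollary D.2 with error $1/n$, using $O(B^3)=O(n)$ neurons. For $1\le j\le B$, define
$$z_j=U_{(j)},\qquad z_{1-j}=\Delta-V_{(j)}.$$
Set $z_j=0$ for $j>B$, and $z_j=\Delta$ for $j\le-B$.

To interpret this sequence, order the indices by decreasing $y_i$, with a fixed rule for ties. Put $Y_r=y_{(H+r)}$, and extend $Y$ to all $r\in\mathbb Z$ by $\Delta$ on the left and by $0$ on the right. Then $Y$ is nonincreasing, $Y_r=0$ for $r>s$, and $Y_r=\Delta$ for $r\le-s$.

Toss independent sampling coins also for the added positions. List all kept positions as
$$\dots<R_{-1}<R_0\le0<R_1<R_2<\cdots.$$
If there is no collision and both sorts succeed, then $z_j=Y_{R_j}$ for all $j$.

**Step 3: Selecting an entry.** Let $r=k-H$ and $j_0=\lceil r/q\rceil$, so that $x_{(k)}=a+Y_r$. For any fixed integer $c$, two more layers compute
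$$z_{j_0+c}=\sum_{j=-B}^B\sigma\Big(z_j-z_{j+1}-\sigma\big((k-q(j-c))\Delta-\textstyle\sum_ie_i\big)\Big).$$
Indeed, the inner argument is $(r-q(j-c))\Delta$. It is nonpositive if $j\ge j_0+c$, and at least $\Delta$ otherwise. Since $0\le z_j-z_{j+1}\le\Delta$, exactly the terms with $j\ge j_0+c$ remain, and they telescope.

The network outputs $(a+z_{j_0+2t},\ a+z_{j_0-2t})$. If $q=1$, then $R_j=j$, and it also outputs $a+z_{j_0}=x_{(k)}$.

**Step 4: The new bracket.** For $j\ge1$, the position $R_j$ is a sum of $j$ independent geometric variables with mean $q$ and variance at most $q^2$. For $j\le0$, the value $1-R_j$ is a sum of $1-j$ such variables. For each $|j|\le6\mu$, Chebyshev's inequality gives
$$\Pr\big[|R_j-qj|\ge tq\big]\le\frac{6\mu+1}{(t-1)^2}=O(n^{-1/16}).\tag{4}$$
The index $j_0$ does not depend on the sampling. We distinguish three cases.

- If $|j_0|\le4\mu$, apply (4) at $j_0\pm2t$. Then $R_{j_0-2t}<r<R_{j_0+2t}$, and these two positions differ by less than $6tq$. So the output is a $6tq$-bracket.
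- If $j_0>4\mu$, then $r>s$ and $x_{(k)}=a$. Applying (4) at $2\mu$ gives $R_{2\mu}>s$. Since $j_0\pm2t\ge2\mu$, the output is $(a,a)$.
- If $j_0<-4\mu$, then $r<-s$ and $x_{(k)}=b$. Applying (4) at $-2\mu$ shows in the same way that the output is $(b,b)$.

A union bound over the failure events completes the proof. ∎

**Theorem D.4 (Formal version of Theorem 3.3, second part).** *For every $c>0$ there is a constant $C$ such that the following holds for all sufficiently large $n$ and all $k\in[n]$. A randomized integer network with at most $C$ hidden layers, size at most $Cn$ and weights of magnitude at most $n^C$ computes $x_{(k)}$ with error $n^{-c}$.*

*Proof.* Start with the $n$-bracket $(-\|x\|_1,\|x\|_1)$. Carry $x$ through all layers, and apply Lemma D.3 repeatedly with fresh randomness.

While $s>\mu$, a round replaces $s$ by $6t\lceil s/\mu\rceil=O(sn^{-1/32})$. This schedule does not depend on the input. For large $n$, we reach $s\le\mu$ after at most $29$ rounds, and one more round returns $x_{(k)}$.

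The total error is $O(n^{-1/16})$. The median of $2m+1$ independent copies has error $O_m(n^{-(m+1)/16})$. For constant $m$, this median is computed exactly by an integer network of constant size. Take $m=\lceil16c\rceil$. ∎

## E Uniform approximation and general functions

**Theorem E.1 (Formal version of Theorem 3.4).** *For every integer $\beta\ge1$, there is an integer network $F$ with three hidden layers, size $n^2+4n$ and weights of magnitude at most $\beta$ such that*
$$\sigma(\max(x)-1/\beta)\le F(x)\le\max(x)\qquad\text{for all }x\in[0,1]^n.$$
*For every $k\ge1$, uniform error $k/\beta$ is achieved with $3k$ hidden layers and size $O(kn^{1+1/(2^k-1)})$.*

*Proof.* Apply Lemma A.2 with $y_i=x_i$, $y=\max(x)$ and $w_i=\sigma(1-\beta P_i)$. A maximizer has $w_i=1$, so $S_n\ge1\ge y$. If $w_i>0$, then $g_i\le P_i<1/\beta$. This proves the two inequalities.

The inputs are nonnegative, so each is carried by one neuron. The three layers therefore have $n^2$, $2n$ and $2n$ neurons.

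For the second claim, we use the tournament of Valiant (1975), as in Safran et al. (2024). Let $\gamma=1/(2^k-1)$. In round $r=0,\dots,k-1$, apply $F$ to groups of size $\lceil n^{2^r\gamma}\rceil$, allowing one smaller group. At most $\lceil n^{1-(2^r-1)\gamma}\rceil$ values enter round $r$, so the round uses $O(n^{1+\gamma})$ neurons. One value remains after $k$ rounds. All values stay in $[0,1]$, and each round lowers their maximum by at most $1/\beta$. ∎

**Corollary E.2 (Formal version of Corollary 3.5).** *Let $f:\mathbb R^d\to\mathbb R$ be continuous and affine on each of $p$ nonempty polyhedra that cover $\mathbb R^d$ and are described by $m$ inequalities in total. With real weights and three hidden layers:*

1. *For every $\delta>0$, a randomized network of size $O(p^3+m)$ computes $f$ with error $\delta$.*
2. *For every bounded set $X$ and every $\epsilon>0$, a network of size $O(p+m)$ approximates $f$ on $X$ with uniform error $\epsilon$.*

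*Proof.* Let $\ell_i$ be the affine function that equals $f$ on the $i$-th polyhedron. Let $E_i(x)=\sum_r\sigma(a_r^\top x-b_r)$, where the sum runs over the inequalities of that polyhedron. One layer of size $2p+m$ computes all $\ell_i$ and $E_i$.

The function $f-\ell_i$ is Lipschitz and vanishes on the $i$-th polyhedron. By Lemma A.5, there is a constant $c>0$ with $|f-\ell_i|\le cE_i$ for all $i$. At every point, some $E_i$ vanishes. Hence
$$f=\max_i(\ell_i-cE_i),$$
and Theorem B.1 gives the first claim.

For the second claim, shift and rescale $f$ so that $0\le f\le1$ on $X$, and rescale $\epsilon$ accordingly. Put $w_i=\sigma(1-cE_i/\epsilon)$. Then $\sum_iw_i\ge1$, and $|\ell_i-f|\le\epsilon$ whenever $w_i>0$. Lemma A.2 with $y_i=\ell_i(x)$ and $y=f(x)$ gives the required network. ∎
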